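# Linear Spherical Sliced Optimal Transport with an Undersized Reference: Quadratic Lower Bounds for Metricity

Claude

*Autonomous unpublished manuscript*

## Abstract

Linear Spherical Sliced Optimal Transport (LSSOT) compares probability measures on $\mathbb S^{d-1}$ through an embedding, and is a metric when all slices and all quantiles are used. A computation keeps only $L$ random slices and $M$ reference points, hence $LM$ numbers. We study when this discretization is a metric on $N$-point clouds with equal weights, for $d\ge3$, with no polar cap and no point exactly at a pole. If $M<N$, the probability of obtaining a metric is zero for $LM\le dN^2/16$ and positive for $LM\ge12dN^2$. It is close to one for $LM\ge500\,dN^2\log N$, and we prove that the logarithm is necessary for fixed $d\ge4$ and $M\le N/2$. In contrast, for $M=N$, order $dN\log N$ numbers are necessary and almost surely sufficient. Removing one reference point therefore raises the required number of slices from order $d\log N$ to at least order $dN$.

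## 1 Introduction

Sliced optimal transport compares spherical data by projecting it onto great circles (Bonet et al., 2023). Liu et al. (2024) combined this slicing with the linear circular transport of Díaz Martín et al. (2023). The resulting distance, LSSOT, allows each distribution to be embedded once and then compared coordinate by coordinate. Their main theorem states that LSSOT is a metric on measures with continuous densities. The full family of slices is known to separate all probability measures, by Quellmalz et al. (2023) on $\mathbb S^2$ and by Kaetsu et al. (2026) in every dimension.

These results use infinitely many slices and quantiles. The speed of LSSOT comes from keeping $L$ slices and a reference of size $M$. We ask how far the metric theorem extends to this finite embedding.

The closest earlier work concerns sorted linear projections of $N$ points in $\mathbb R^d$ (Balan et al., 2025). Matoušek et al. (2008) showed that nearly logarithmically many generic directions determine every planar cloud. In general dimension, Dym et al. (2025) proved that order $d\log N$ directions are necessary and $N(d-1)+1$ are sufficient; see also Lester and Sørensen (2026). These works keep all $N$ sorted values in each direction, and the lower bound of Dym et al. amounts to order $dN\log N$ coordinates. Akbari et al. (2026) study the approximation error caused by keeping fewer quantiles. We know of no earlier bound on the number of slices needed for injectivity when $M<N$.

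We show that such a reference forces order $dN^2$ coordinates. A parameter count does not explain this, since other embeddings based on sorting are injective with $2Nd+1$ coordinates (Dym and Gortler, 2025). The cause is that $N-1$ points of a cloud can steer the last point between the sampled quantiles of many slices at once.

**Contributions.** For the discretization in Definition 3.1, with $d\ge3$ and independent uniform slices:

1. For every $M<N$, we prove that metricity has positive probability only when $LM$ is at least of order $dN^2$, and that this order is optimal.
2. For fixed $d\ge4$ and $M\le N/2$, we prove that the threshold for metricity with high probability has the larger order $dN^2\log N$.
3. For comparison, we show that the threshold at $M=N$ has order $dN\log N$.

## 2 Background

### 2.1 Linear Circular Optimal Transport

Identify $\mathbb S^1$ with $\mathbb R/\mathbb Z$, with geodesic distance $|\cdot|_{\mathbb S^1}$. For a probability measure $\rho$ on $[0,1)$, let $\mathbb E(\rho)$ be its mean. Extend $F_\rho(t)=\rho([0,t))$ by $F_\rho(t+1)=F_\rho(t)+1$, and put $F_\rho^{-1}(u)=\inf\{t:F_\rho(t)>u\}$. With uniform reference and quadratic cost, the embedding of Díaz Martín et al. (2023) is

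$$\widehat\rho(u)=F_\rho^{-1}\left(u-\mathbb E(\rho)+\tfrac12\right)-u,\qquad u\in[0,1).\tag{1}$$

### 2.2 Spherical Slicing

A *slice* is a matrix $U\in\mathbb R^{d\times2}$ with orthonormal columns. Its *poles* are the unit vectors $x$ with $U^Tx=0$. Every other point has an angle $\theta_U(x)\in\mathbb R/\mathbb Z$, given by

$$U^Tx/\|U^Tx\|=(\cos2\pi\theta_U(x),\ \sin2\pi\theta_U(x)).$$

LSSOT applies (1) to the pushforward of a measure under each $\theta_U$. We draw independent uniform slices $U_1,\dots,U_L$ by orthonormalizing standard Gaussian matrices $Z_1,\dots,Z_L$, and write $\theta_l=\theta_{U_l}$.

## 3 Method

We define the discretized distance and state the results. Throughout, $d\ge3$, $N\ge2$, and $\log$ is the natural logarithm.

### 3.1 Discretized LSSOT

**Definition 3.1.** A *cloud* is a set $X$ of $N$ distinct points of $\mathbb S^{d-1}$, none of which is a pole of any $U_l$. With $\rho_l=\frac1N\sum_{x\in X}\delta_{\theta_l(x)}$, its embedding is

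$$\Phi_{l,j}(X)=F_{\rho_l}^{-1}\left(\tfrac jM-\mathbb E(\rho_l)+\tfrac12\right)\bmod1,\qquad1\le l\le L,\quad0\le j<M.$$

The *discretized LSSOT distance* is given by

$$D_{L,M}(X,X')^2=\frac1{LM}\sum_{l,j}|\Phi_{l,j}(X)-\Phi_{l,j}(X')|_{\mathbb S^1}^2.$$

We write $\mathsf P(d,N,L,M)$, or $\mathsf P$, for the probability that $D_{L,M}$ is a metric on the set of all clouds.

**Remark 3.2.** This is Algorithm 1 of Liu et al. (2024) with cap radius zero and with (1) evaluated at $M$ equally spaced reference points. The term $-u$ in (1) cancels in differences. The function $D_{L,M}$ is always a pseudometric, and it is a metric exactly when $\Phi$ is injective. In particular, $\mathsf P$ is nondecreasing in $L$.

### 3.2 Metric Property with an Undersized Reference

**Theorem 3.3 (Positive probability).** *Let $1\le M<N$.*

*(a) If $LM\le dN^2/16$, or if $L\le\lfloor(d-1)/2\rfloor(N-1)$, then $\mathsf P=0$.*

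*(b) If $LM\ge12dN^2$, then $\mathsf P>0$.*

The proof is in Appendix B. For (a), we construct a cloud with a point that no slice samples. When $M$ is close to $N$, we use the poles. A point near a pole can have any angle in that slice while its other angles barely move, so it controls the shift $\mathbb E(\rho_l)$ separately from the others. When $M\le N/2$, we use pairs of points close to the hidden one. Each pair changes its rank in $d-2$ chosen slices and in no others.

**Theorem 3.4 (High probability).**

*(a) If $1\le M<N$ and $LM\ge500\,dN^2\log N$, then $\mathsf P\ge1-N^{-dN}$.*

*(b) Fix $d\ge4$. Then $\mathsf P\to0$ as $N\to\infty$, uniformly over $1\le M\le N/2$ and $LM\le10^{-4}\,dN^2\log N$.*

The proof is in Appendix C. In (b), a pair must on average hide the point from order $d\log N$ slices, which exceeds its number of degrees of freedom. We choose the pairs first, plant slices that suit them, and compare the planted law with the true one, one pair at a time. A similar logarithmic gain occurs in the VC dimension of unions of half-spaces (Csikós et al., 2019), where the points to be separated may be designed. Here the slices are random, and the effects of different pairs add up.

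**Theorem 3.5 (Full reference).** *Let $M=N$. If $L\le\frac d4\log_2N$, then $\mathsf P=0$. If $L\ge10\,d\log_2(2N)$, then $\mathsf P=1$.*

This spherical counterpart of the question of Matoušek et al. is proved in Appendix D. It shows that the quadratic bounds are caused by the reference size.

### 3.3 Consequences for Complexity

Comparing two stored embeddings coordinate by coordinate costs order $LM$. If $M<N$, Theorem 3.3 shows that this cost must be at least of order $dN^2$ for $D_{L,M}$ to have any chance of being a metric. That is the cost of directly forming all pairwise distances between the points of two clouds. With $M=N$, a cost of order $dN\log N$ suffices.

For example, Liu et al. use $d=3$, $L=1000$ and $M=1024$ in their point cloud autoencoder. With these values, $D_{L,M}$ is almost surely a metric on clouds of $1024$ points. It is almost surely not a metric on clouds of any size $N\ge1025$.

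## 4 Limitations and Future Work

For $d=3$, and for $N/2<M<N$, we locate the high-probability threshold only up to a factor $\log N$. Our results concern exact injectivity. The failures occur on an open set of clouds, but the colliding clouds may be very close, so we make no claim about accuracy on typical data. We do not treat interpolated or averaged quantiles, or a fixed positive cap radius.

## 5 Conclusion

With random slices, discretized LSSOT needs order $dN^2$ coordinates to be a metric on $N$-point clouds whenever $M<N$. At $M=N$, order $dN\log N$ coordinates suffice. For large clouds, an undersized reference therefore increases the storage needed to retain the metric property.

## Appendix A: Which Points Are Sampled

Put

$$T=N/M,\qquad p=M/N,\qquad W=(-1,0]+T\mathbb Z,\qquad q=\lfloor(d-1)/2\rfloor\ge d/4.$$

Let $\psi$ be the $1$-periodic function with $\psi(t)=\frac12-t$ on $(0,1]$. For $y\in X$, define

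$$R_U(y;X)=N\theta_U(y)+\sum_{x\in X}\psi\big(\theta_U(y)-\theta_U(x)\big)\in\mathbb R/N\mathbb Z,\tag{2}$$

and write $R_l=R_{U_l}$. Since $N=MT$, this quantity is also defined modulo $T$. Rotating $U$ within its plane, so that all angles decrease by $\phi$, decreases $R_U$ by $N\phi$.

**Lemma A.1.** *Suppose that exactly $k$ points of $X$ have angle $\theta_l(y)$. Then $\Phi_{l,j}(X)=\theta_l(y)$ if and only if $jT-R_l(y;X)\in[0,k)$ modulo $N$. In particular, this angle is sampled if $R_l(y;X)\in W$, and the converse holds when $k=1$.*

*Proof.* Represent angles in $[0,1)$, and let $a$ points have angle less than $\theta_l(y)$. For such representatives, $\psi(\theta-\theta')=\mathbf1_{\theta'<\theta}-\frac12+\theta'-\theta$. Hence

$$R_l(y;X)=a+N\mathbb E(\rho_l)-N/2.\tag{3}$$

Moreover, $F_{\rho_l}^{-1}(u)\equiv\theta_l(y)$ exactly when $Nu\in[a,a+k)$ modulo $N$. Substitute $u=j/M-\mathbb E(\rho_l)+1/2$. ∎

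**Lemma A.2 (Hidden point).** *Let $X=(y,x_1,\dots,x_{N-1})$ be a tuple of non-polar points. Suppose that $\theta_l(x_i)\ne\theta_l(y)$ and $R_l(y;X)\notin\overline W$ for all $i,l$. Then $\Phi$ is not injective.*

*Proof.* The hypotheses are open conditions. Each $\theta_l$ is a submersion. By (3), a small perturbation therefore makes the angles in every slice distinct and ensures $jT-R_l(x;X)\notin\mathbb Z$ for all $j,l,x$. By Lemma A.1, the point selected by each coordinate $(l,j)$ is then locally constant, and it is never $y$. Moving $y$ slightly leaves $\Phi$ unchanged. ∎

The following general position properties hold almost surely.

- **(G1)** If $|J|\le q$, the columns of the $U_l$ with $l\in J$ are linearly independent, and their span contains the plane of no other slice.
- **(G2)** For all linearly independent $x,y$, we have $\det(U_l^Tx,U_l^Ty)=0$ for at most $2d-4$ indices $l$.

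The first holds because $2q<d$. For the second, a fixed plane $\operatorname{span}(x,y)$ imposes one nontrivial algebraic equation on each $Z_l$, and planes form a family of dimension $2d-4$. Thus the tuples of $2d-3$ matrices satisfying this equation for a common plane form a semialgebraic set of positive codimension.

The next lemma adapts the pigeonhole argument used by Dym et al. (2025).

**Lemma A.3.** *Assume (G2). Suppose that for every cloud $X$ and every $y\in X$, more than $(2d-4)N$ indices satisfy $R_l(y;X)\in W$. Then $\Phi$ is injective.*

*Proof.* Suppose $\Phi(X)=\Phi(X')$ and $y\in X\setminus X'$. For each such index $l$, some $x'\in X'$ has $\theta_l(x')=\theta_l(y)$. This point is neither $y$ nor $-y$, so by (G2) it accounts for at most $2d-4$ indices. There are only $N$ choices of $x'$, a contradiction. ∎

## Appendix B: The Quadratic Threshold

### B.1 Hiding a point by using the poles

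**Proposition B.1.** *If $M<N$, $L\le q(N-1)$ and (G1) holds, then $\Phi$ is not injective.*

*Proof.* Partition the slices into possibly empty groups $J_1,\dots,J_{N-1}$ of size at most $q$. By (G1), there is a unit vector $z_i$ that is a pole of exactly the slices in $J_i$. Choose a non-polar $y$ with $\theta_l(y)\ne\theta_l(z_i)$ whenever $l\notin J_i$, and set

$$c_l=N\theta_l(y)-\tfrac12+\sum_{i:\,l\notin J_i}\psi\big(\theta_l(y)-\theta_l(z_i)\big).$$

The sum has $N-2$ terms, so locally $c_l=2\theta_l(y)+\text{constant}$. We may therefore choose $y$ with $c_l\notin-\frac12+T\mathbb Z$ for all $l$. Since $T>1$, the components of $\overline W$ are unit intervals centered at $-\frac12+T\mathbb Z$. Hence there are $\sigma_l\in(-\frac12,\frac12)$ with $c_l+\sigma_l\notin\overline W$.

By (G1), we can choose a vector $e_i$ such that, for every $l\in J_i$, the vector $U_l^Te_i$ is nonzero and has angle $\theta_l(y)-\frac12+\sigma_l$. Let $x_i$ be the normalization of $z_i+\varepsilon e_i$. For $l\in J_i$, its term in (2) is exactly $\sigma_l$. For $l\notin J_i$, its angle tends to $\theta_l(z_i)$ as $\varepsilon\downarrow0$. Thus $R_l(y;X)\to c_l+\sigma_l$, and Lemma A.2 applies for small $\varepsilon$. ∎

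### B.2 Hiding a point among its neighbors

For a non-polar $y$, let $w_l\in y^\perp$ be the normalized gradient of $\theta_l$ at $y$, and put $t_l=N\theta_l(y)-\frac12\bmod T$. Call $y$ *regular* if any $d-1$ or fewer of the $w_l$ are linearly independent and no $t_l$ lies in $\mathbb Z+T\mathbb Z$.

For fixed $y$, the pairs $(w_l,t_l)$ are independent and uniform on $\mathbb S^{d-2}\times\mathbb R/T\mathbb Z$. This follows from invariance under rotations fixing $y$ and under rotations of a slice within its plane. By Fubini's theorem, almost surely almost every $y$ is regular.

For a pair $\xi=(v,v')$ of vectors in $y^\perp$, define

$$b_\xi(w)=\tfrac12\big(\operatorname{sgn}\langle w,v\rangle-\operatorname{sgn}\langle w,v'\rangle\big).$$

Call $\xi$ *admissible* if neither vector is orthogonal to any $w_l$.

**Lemma B.2.** *Let $M\le N/2$, let $y$ be regular, and let $0\le K\le n_0:=\lfloor(N-1)/2\rfloor$. Suppose that admissible pairs $\xi_1,\dots,\xi_K$ satisfy*

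$$\#\Big\{l:t_l+\sum_{j=1}^Kb_{\xi_j}(w_l)\in W\Big\}\le(d-2)(n_0-K).$$

*Then $\Phi$ is not injective.*

*Proof.* Divide the indices being counted into $n_0-K$ possibly empty groups of size at most $d-2$. For a group $J$, regularity gives $a\in y^\perp$ with $\langle w_l,a\rangle=0$ exactly for $l\in J$. It also gives $e\in y^\perp$ with $\langle w_l,e\rangle=1$ for $l\in J$. For small $\tau>0$, the pair $\xi=(a+\tau e,a-\tau e)$ is admissible and has $b_\xi(w_l)=\mathbf1_{l\in J}$.

Append these pairs. Since $T\ge2$, the sets $W$ and $W+1$ are disjoint. Thus every sum $t_l+\sum_{j\le n_0}b_{\xi_j}(w_l)$ lies outside $W$, and by regularity outside $\overline W$.

Represent each pair $(v,v')$ by the points $\exp_y(-\varepsilon v)$ and $\exp_y(\varepsilon v')$. As $\varepsilon\downarrow0$, their joint contribution to (2) tends to $b_\xi(w_l)$. If $N$ is even, also include $-y$, which contributes $\psi(\frac12)=0$. Together with $y$, this gives $N$ points, and Lemma A.2 applies. ∎

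**Proof of Theorem 3.3(a).** Proposition B.1 covers the second condition. Suppose $LM\le dN^2/16$. If $M\ge N/2$, then $L\le dN/8\le q(N-1)$, and the same proposition applies.

Otherwise $N\ge3$. Fix slices for which almost every $y$ is regular. For uniform $y$, each $t_l$ is uniform modulo $T$, so the mean of $\#\{l:t_l\in W\}$ is $pL$. Some regular $y$ therefore has

$$\#\{l:t_l\in W\}\le pL\le dN/16\le(d-2)n_0.$$

Apply Lemma B.2 with $K=0$. ∎

### B.3 An open set of good slices

**Proof of Theorem 3.3(b).** Fix $4dN$ *base slices* satisfying (G2). For a plane $E$ with orthonormal basis $e,e'$, put $\Delta_V(E)=|\det(V^Te,V^Te')|$. By (G2) and compactness of the Grassmannian, there is $\eta>0$ such that, for every $E$, at most $2d-4$ base slices have $\Delta_V(E)\le\eta$.

Given $y\in X$, consider the planes $\operatorname{span}(x,y)$ for $x\in X\setminus\{\pm y\}$, together with one arbitrary plane through $y$. Call a base slice *good* if $\Delta_V>\eta$ on all of them. There are at most $N$ planes, so more than $(2d-4)N$ base slices are good. A good slice satisfies $\|V^Tx\|>\eta$ for every $x\in X$, because the singular values of $V^T|_E$ are at most one and have product $\Delta_V(E)$.

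Replace each base slice by its rotations through $j/(2N)$ for $0\le j<\lceil2T\rceil$. This uses at most $12dN^2/M$ slices and leaves $\Delta_V$ unchanged. The resulting values of $R$ have gaps at most $1/2$ modulo $T$. One of them therefore lies in $[-\frac34,-\frac14]+T\mathbb Z$.

Around each rotated slice $V$, choose a path-connected neighborhood in which

- $\Delta_U(E)$ differs from $\Delta_V(E)$ by less than $\eta/2$ for every $E$, and
- $\theta_U(x)$ differs from $\theta_V(x)$ by less than $1/(16N)$ whenever $\|V^Tx\|\ge\eta$.

These neighborhoods do not depend on $X$ or $y$. If $V$ comes from a good base slice, no other point of $X$ has the same angle as $y$ anywhere in the neighborhood. No jump of $\psi$ is crossed, so (2) changes by at most $3/16$.

Thus, for any choice of slices from these neighborhoods, every good base slice supplies an index with $R_l(y;X)\in W$. Such choices have positive probability, and almost all satisfy (G2). Lemma A.3 and monotonicity in $L$ complete the proof. ∎

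## Appendix C: The Additional Logarithm

### C.1 Proof of Theorem 3.4(a)

We use the following bound (Warren, 1968; Pollack and Roy, 1993). If $m\ge n$, then $m$ real polynomials of degree at most $k$ in $n$ variables realize at most $(8ekm/n)^n$ sign vectors in $\{-,0,+\}^m$.

By monotonicity, assume $L=\lceil500\,dN^2\log N/M\rceil$. Generate $U_l$ by rotating a uniform slice $V_l$ through an independent uniform angle, and condition on the $V_l$.

Regard a cloud with a marked point $y$ as an element of $\mathbb R^{dN}$. For each point $x$ and each $l$, the signs of $4N$ linear forms determine which interval $[j/(8N),(j+1)/(8N))$ contains $\theta_{V_l}(x)$. Together with the sign of $\det(V_l^Tx,V_l^Ty)$, these intervals determine whether $\theta_{V_l}(x)<\theta_{V_l}(y)$.

By (3), the signs of these at most $5N^2L$ polynomials confine each $R_{V_l}(y;X)$ to an interval of length $1/8$. The number of sign vectors is at most

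$$(80eNL/d)^{dN}\le(2^{18}N^4)^{dN}\le N^{22dN}.$$

Fix a sign vector. Independently for each $l$, the random rotation moves its whole interval into $W$ with probability at least $p/2$. By the Chernoff bound, this happens for more than $pL/4>2dN$ indices, except with probability $e^{-pL/16}\le N^{-31dN}$. A union bound and Lemma A.3 finish the proof. ∎

### C.2 Proof of Theorem 3.4(b)

The argument draws on two ideas from random combinatorial structures: comparison with a planted model (Achlioptas and Coja-Oghlan, 2008), and the use of concentration to amplify a weak estimate (Frieze, 1990). Implicit constants depend only on $d$, and $N$ is large.

**Step 1: Reduction.** Set

$$\Lambda=\frac{2\cdot10^{-4}\,dN^2\log N}{M},\qquad K=\lfloor N/4\rfloor,\qquad\delta=\frac{1-1/\log N}{K}.$$

Thus $p\Lambda=2\cdot10^{-4}\,dN\log N$. A Poisson variable of mean $\Lambda$ is at least $L$ with probability $1-o(1)$, so it suffices to treat a Poisson number of slices with this mean.

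Fix $y$, which is almost surely regular. The pairs $(w_l,t_l)$ form a Poisson process $\Pi$ of intensity $\Lambda\,d\omega$, where $d\omega$ is the uniform probability measure on $\mathbb S^{d-2}\times\mathbb R/T\mathbb Z$. Define

$$f(\Pi)=\min_{\xi_1,\dots,\xi_K\text{ admissible}}\#\Big\{(w,t)\in\Pi:t+\sum_jb_{\xi_j}(w)\in W\Big\}.$$

Since $n_0-K\ge N/5$, Lemma B.2 and Markov's inequality reduce the theorem to proving $\mathbb Ef=o(N)$.

**Step 2: Concentration.** Write $D_\omega g=g(\Pi\cup\{\omega\})-g(\Pi)$. For a bounded-above functional $g$, the modified logarithmic Sobolev inequality of Wu (2000) states

$$\mathbb E[ge^g]-\mathbb Ee^g\log\mathbb Ee^g\le\mathbb E\Big[e^g\int\big(D_\omega g\,e^{D_\omega g}-e^{D_\omega g}+1\big)\Lambda\,d\omega\Big].$$

Keeping a minimizer fixed shows that $0\le D_\omega f\le1$ almost everywhere, and that $D_\omega f=0$ outside a set of measure $p$. Also, $xe^x-e^x+1\le x^2/2$ for $x\le0$. Taking $g=-\lambda f$ shows that the derivative of $\lambda^{-1}\log\mathbb Ee^{-\lambda f}$ is at most $p\Lambda/2$. Hence

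$$\mathbb Ee^{\lambda(\mathbb Ef-f)}\le e^{\lambda^2p\Lambda/2}\qquad(\lambda>0).\tag{4}$$

**Step 3: The planted law.** Let $\xi_1,\dots,\xi_K$ be independent pairs of unit vectors at angle $\pi\delta$, with orthogonally invariant law, independent of $\Pi$. For fixed $w$, the variables $b_j=b_{\xi_j}(w)$ are independent. They equal $1$ or $-1$ with probability $\delta/2$ each, and zero otherwise. Thus $S_j=t+b_1+\dots+b_j$ is a lazy random walk.

We reweight this walk so that it tends to leave $W$ and never enters it. Put

$$u_j=1-j\delta,\qquad a_j=\frac{u_{j-1}+u_j}{u_{j-1}^2}.$$

Then $1\le a_j\le2/u_{j-1}$ and $1-a_j\delta=u_j^2/u_{j-1}^2$. For a state $s$ and a step $b$, define $r_j(s,b)$ by the following table, where $k(s)$ counts the steps $b=\pm1$ with $s+b\in W$.

| | $b=\pm1$ | $b=0$ |
|---|---|---|
| $s\in W$ | $a_j$ | $(1-a_j\delta)/(1-\delta)$ |
| $s\notin W$ | $\mathbf1_{s+b\notin W}$ | $1+k(s)\delta/(2-2\delta)$ |

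Each row has mean one under the step distribution. For every $\omega=(w,t)$, the products

$$G_j(\omega)=\prod_{i\le j}r_i(S_{i-1},b_i),\qquad G_0=1,$$

therefore form a martingale. Let $\mathbb Q$ be the joint law in which the $\xi_j$ keep their distribution and, given them, $\Pi$ is Poisson with intensity $\Lambda G_K\,d\omega$.

Since $T\ge2$, every nonzero step from $W$ leaves $W$. The reweighted walk ends in $W$ only if it starts there and never moves. Consequently,

$$\mathbb E_{\mathbb Q}f\le p\Lambda\prod_{j\le K}(1-a_j\delta)=\frac{p\Lambda}{\log^2N}=o(N).\tag{5}$$

**Step 4: Comparison of the laws.** The density of $\mathbb Q$ with respect to the original joint law is $\prod_j\ell_j$, where

$$\ell_j=\exp\Big(-\Lambda\int(G_j-G_{j-1})\,d\omega\Big)\prod_{\omega\in\Pi}r_j(S_{j-1},b_j).$$

Let $\bar\ell_j$ be the average of $\ell_j$ over $\xi_j$ alone. It is positive $\mathbb Q$-almost surely. Integrating out $\xi_K,\dots,\xi_1$ in this order gives

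$$\mathbb E_{\mathbb Q}\Big[F(\Pi)\Big/\prod_j\bar\ell_j\Big]\le\mathbb EF(\Pi)\qquad\text{for every }F\ge0.$$

Take $F=e^{\lambda(\mathbb Ef-f)}$, and use (4) and Jensen's inequality. For any $H\ge\sum_j\log\mathbb E_{\mathbb Q}\bar\ell_j$, we obtain

$$\lambda(\mathbb Ef-\mathbb E_{\mathbb Q}f)\le\lambda^2p\Lambda/2+H.\tag{6}$$

Fix $j$ and an independent copy $\xi'$ of $\xi_j$. Put $b'=b_{\xi'}(w)$ and $h=r_j(S_{j-1},b')-1$. The generating functional of a Poisson process gives

$$\mathbb E_{\mathbb Q}\bar\ell_j=\mathbb E\exp\Big(\Lambda\int h\,(G_K-G_{j-1})\,d\omega\Big)=\mathbb E\exp\sum_{i=j}^Kz_i,\tag{7}$$

where $z_i=\Lambda\int h\,(G_i-G_{i-1})\,d\omega$. Each $z_i$ has mean zero given $\xi',\xi_1,\dots,\xi_{i-1}$.

**Step 5: Bounding the increments.** From the table, $|r_i(s,b)-1|$ is at most $a_i(|b|+2\delta)$ for $s\in W$, and at most $|b|+2\delta$ otherwise. It vanishes outside $W\cup(W+1)\cup(W-1)$, a set of measure at most $3p$.

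We have $(1-\delta)^{-K}\le4$. A path with $G_{i-1}>0$ is of one of three kinds.

- It has never been in $W$. Then $G_{i-1}\le4$.
- It has always been in $W$. Then $a_iG_{i-1}\le4a_iu_{i-1}^2\le8u_{i-1}$.
- It left $W$ at a step $k<i$. Then $G_{i-1}\le4a_ku_{k-1}^2\le8u_{k-1}$.

It follows that $|G_i-G_{i-1}|\le8(|b_i|+2\delta)$. If $i\ge j$ and $S_{j-1}\in W$, this improves by a factor $u_{j-1}$, which offsets the factor $a_j\le2/u_{j-1}$ in the bound for $h$. In all cases,

$$|h|\,|G_i-G_{i-1}|\le16(|b'|+2\delta)(|b_i|+2\delta).$$

For each $w$, the left side vanishes outside a set of $t$ of measure $3p$. Each wedge $\{w:b_\xi(w)\ne0\}$ has measure $\delta$. If $\gamma$ denotes the measure of the intersection of the wedges of $\xi'$ and $\xi_i$, then

$$|z_i|\le Y:=48p\Lambda(\gamma+8\delta^2).$$

By invariance, the law of $Y$ given $\xi',\xi_1,\dots,\xi_{i-1}$ does not depend on these variables or on $i$. Apply $e^z\le1+z+z^2e^{|z|}$ successively in (7). This shows that (6) holds with

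$$H=K^2\,\mathbb E[Y^2e^Y].$$

**Step 6: Intersections of wedges.** Let $\alpha$ be the sine of the angle between the first vectors of the two pairs. Then $\mathbb P(\alpha\le x)=O(x^{d-2})$.

The wedge of $(v,v')$ lies in $\{|\langle w,v\rangle|\le\pi\delta\}$. In suitable coordinates, the intersection of the two wedges therefore lies in

$$\{|w_1|\le\pi\delta,\ |w_2|\le2\pi\delta/\alpha\}.$$

Since $d\ge4$, the pair $(w_1,w_2)$ has bounded density near the origin. For $\alpha\ge N^{-3/4}$, this gives $\gamma=O(\delta^2/\alpha)$, and hence $Y=O(\log N/(N\alpha))=o(1)$. These values of $\alpha$ contribute $O(N^{-2}\log^3N)$ to $\mathbb E[Y^2e^Y]$.

For smaller $\alpha$, use $\gamma\le\delta$ and $N(\delta+8\delta^2)\le5$ to get $Y\le\frac d{20}\log N$. Their contribution is

$$O\big(N^{d/20-3(d-2)/4}\log^2N\big)=O(N^{-5/4}).$$

Thus $H=O(N^{3/4})$. Optimizing $\lambda$ in (6) and using (5), we conclude that

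$$\mathbb Ef\le\frac{p\Lambda}{\log^2N}+\sqrt{2p\Lambda H}=o(N),$$

uniformly in $M$. ∎

## Appendix D: The Full Reference

### D.1 The lower bound in Theorem 3.5

We adapt the classical cube construction; see Matoušek et al. (2008) and Dym et al. (2025). Let $k=\lfloor\log_2(2N)\rfloor$. If $L\le\frac d4\log_2N$, the slices can be divided into $k$ groups of size at most $q$. Choose a common pole $z_i$ of group $i$, and consider

$$x_I=x_0+\sum_{i\in I}c_iz_i,\qquad I\subset\{1,\dots,k\}.$$

For generic $c_i$ and $x_0$, the normalized points are distinct and non-polar. Adding or removing $i$ from $I$ does not change the angle in any slice of group $i$. The even and odd subsets therefore give two sets of $2^{k-1}\le N$ points with the same projections. Pad both with common points. ∎

### D.2 Coincidences at generic arguments

Fix $t_1,\dots,t_L\in\mathbb C$ that are algebraically independent over the rationals. Consider distinct rational functions $\varphi_a=P_a/Q_a\in\mathbb C(\tau)$, indexed by a set $A$ of size $n\ge1$, with $\deg P_a+\deg Q_a\le\kappa-1$. Say that $a\ne b$ *meet at $l$* if $Q_a(t_l)Q_b(t_l)\ne0$ and $\varphi_a(t_l)=\varphi_b(t_l)$.

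**Lemma D.1.** *Some $a\in A$ meets other elements at no more than $2\kappa\log_2n$ indices.*

*Proof.* Assume $n\ge2$, and let $m\kappa$ be the least such number of indices over $a\in A$. Let $O_l$ be the ring of rational functions regular at $t_l$. Let $B_{k,l}$ consist of the vectors $g\in O_l^A$ such that

$$g_a/Q_a^{2k}-g_b/Q_b^{2k}\in(\varphi_a-\varphi_b)O_l\quad\text{whenever }Q_a(t_l)Q_b(t_l)\ne0.$$

Let $F_k$ be the $\mathbb C(\tau)$-span of the polynomial vectors of degree at most $k\kappa$ in $\bigcap_lB_{k,l}$, and let $r_k=\dim F_k$. Then $r_0\ge1$, and $F_1F_k\subset F_{k+1}$ under entrywise multiplication.

By algebraic independence, there are derivations $\partial_1,\dots,\partial_L$ of $\mathbb C$ with $\partial_jt_l=\mathbf1_{j=l}$. Extend them by $\partial_j\tau=0$, and put $\partial_0=d/d\tau+\sum_{j\ge1}\partial_j$. For $j\ne l$, including $j=0$, the derivation $\partial_j$ kills $\tau-t_l$ and so preserves every ideal of $O_l$. The operator $(\tau-t_l)\partial_l$ also preserves these ideals.

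The vectors $g^{(j)}=(Q_a^2\partial_j\varphi_a)_a$ are polynomial of degree at most $\kappa-1$. Hence $g^{(0)}$ and all $(\tau-t_j)g^{(j)}$ with $j\ge1$ lie in $F_1$. Therefore

$$v:=(Q_a^2\varphi_a')_a=g^{(0)}-\sum_{j\ge1}g^{(j)}\in F_1.$$

For each $k$, choose a basis of $F_k$ among its defining polynomial vectors, and a set $I_k$ of $r_k$ rows with nonzero minor. Let $e_{k,l}$ be the order of this minor at $t_l$. Its degree gives $\sum_le_{k,l}\le k\kappa r_k$.

Let $C_{k,l}\subset B_{k,l}$ be the $O_l$-span of the basis. Restriction to $I_k$ is injective on $F_k$, and the image of $C_{k,l}$ has complex codimension $e_{k,l}$ in $O_l^{I_k}$. Thus

$$\dim_{\mathbb C}\big((F_k\cap O_l^A)/C_{k,l}\big)\le e_{k,l}.$$

On the complex span of the chosen basis of $F_k$, the map $g\mapsto vg\bmod C_{k+1,l}$ consequently has rank at most $e_{k+1,l}$. Let $g$ be in its kernel, and let $a,b$ meet at $l$. From $g\in B_{k,l}$ and $vg\in B_{k+1,l}$, we get

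$$(\varphi_a-\varphi_b)'\,g_a\in(\varphi_a-\varphi_b)O_l.$$

Differentiation lowers a positive order of vanishing by exactly one, so $g_a(t_l)=0$. On the other hand, evaluation at $t_l$ on the rows $I_k$ has corank at most $e_{k,l}$. It follows that

$$\#\{a\in I_k:a\text{ meets some element at }l\}\le e_{k,l}+e_{k+1,l}.$$

Summing over $l$ gives $(m-k)r_k\le(k+1)r_{k+1}$. Hence $n\ge r_k\ge\binom mk$ for integers $0\le k\le m$.

This implies $n\ge2^{m/2}$. For $m\le2$, use $n\ge2$. For $2\le m\le4$, take $k=1$. For $j=\lfloor m\rfloor\ge4$, use $\binom j{\lfloor j/2\rfloor}\ge2^{(j+1)/2}$. ∎

**Corollary D.2.** *Let $A=\{1,\dots,k\}$ carry weights $n_1\ge\dots\ge n_k>0$ with sum $n$. Let $h_j$ count the indices at which $j$ meets an earlier element. Then*

$$\sum_jn_jh_j\le2\kappa\sum_jn_j\log_2(n/n_j).$$

*Proof.* For each $l$, being equal or meeting at $l$ is an equivalence relation. If it has $c_l$ classes on $\{1,\dots,j\}$, then $h_1+\dots+h_j=\sum_l(j-c_l)$. Repeatedly deleting the element given by Lemma D.1 bounds this sum by $2\kappa j\log_2j$. With $n_{k+1}=0$, summation by parts gives

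$$\sum_jn_jh_j\le2\kappa\sum_jj(n_j-n_{j+1})\log_2j.$$

The distribution $(n_j/n)_j$ is a mixture of the uniform distributions on $\{1,\dots,j\}$, with coefficients $j(n_j-n_{j+1})/n$. The claim follows from concavity of entropy. ∎

### D.3 The upper bound in Theorem 3.5

The entries of the $Z_l$ are almost surely algebraically independent over the rationals. Suppose $X\ne X'$ and $\Phi(X)=\Phi(X')$. Since $T=1$, Lemma A.1 shows that their angles agree with multiplicity in every slice.

Let $S$ be the image of $X\triangle X'$ in projective space, so $|S|\le2N$. For each $l$, the relation

$$\det(Z_l^Tx,Z_l^Ty)=0\tag{8}$$

partitions $S$ into classes of size at least two.

**Degeneration.** We degenerate the slices to tangent lines of a rational normal curve, in the manner of Eisenbud and Harris (1983). Put $p_x(\tau)=\sum_ix_i\tau^{i-1}$, and define $\Gamma(t)$ by $\Gamma(t)^Tx=(p_x(t),p_x'(t))$. Choose complex matrices $A_l$ whose entries are algebraically independent together with the $t_l$. The entries of $\Gamma(t_l)+\varepsilon A_l$ are then algebraically independent over the rationals, as one sees by setting $\varepsilon=1$.

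The field of complex Puiseux series in $\varepsilon$ is algebraically closed and has infinite transcendence degree. We can therefore embed into it the field generated by the entries of the $Z_l$ and the coordinates of $S$, so that

$$Z_l\mapsto\Gamma(t_l)+\varepsilon A_l.$$

Distinctness of points and the relations (8) are preserved.

Scale each $x\in S$ so that it has a finite nonzero value $\bar x$ at $\varepsilon=0$. Refine the $l$th partition by making $x$ a singleton whenever $p_{\bar x}(t_l)=0$. Each point is affected at most $d-1$ times. For $Y\subset S$, let $c_l(Y)$ count the refined classes that intersect $Y$, and put $E(Y)=\sum_l(|Y|-c_l(Y))$. Then

$$E(S)\ge|S|\big(L/2-(d-1)\big).\tag{9}$$

**Induction.** We claim that, with $\kappa=2d-2$, every nonempty $Y\subset S$ satisfies

$$E(Y)\le2\kappa|Y|\log_2|Y|.\tag{10}$$

This is clear for singletons. Otherwise we divide $Y$ into at least two cells and assign a rational function to each.

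*Case 1: the vectors $\bar x$ are not all proportional.* Group the points by the projective class of $\bar x$, and assign $p_{\bar x}'/p_{\bar x}$. These functions are distinct, since a logarithmic derivative determines a polynomial up to scale.

*Case 2: they are all proportional.* Rescale so that $\bar x=z$ for all $x\in Y$ and one fixed coordinate equals $1$ for all of them. Fix $x_0\in Y$, and let $\nu>0$ be the least order in $\varepsilon$ among the coordinates of the differences $x-x_0$. Group the points by the value $u$ of $\varepsilon^{-\nu}(x-x_0)$ at $\varepsilon=0$, and assign the polynomial $p_zp_u'-p_z'p_u$. These polynomials are distinct. Indeed, the difference of two distinct values of $u$ vanishes in the fixed coordinate, so it is not proportional to $z$.

In both cases the degree condition of Lemma D.1 holds. Moreover, if points $x,y$ in different cells share a refined class at $l$, then their cells meet at $l$. In Case 1, this follows by setting $\varepsilon=0$ in (8). In Case 2, first replace $y$ by $\varepsilon^{-\nu}(y-x)$ in (8).

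Order the cells $Y_j$ by decreasing size $n_j$. When $Y_j$ is added to the earlier cells, at most $n_j$ of its classes merge with earlier classes at each index. Such mergers occur at no more than $h_j$ indices. Thus

$$E(Y)\le\sum_jE(Y_j)+\sum_jn_jh_j.$$

The induction hypothesis and Corollary D.2 give (10).

Finally, (9) and (10) imply

$$L\le8(d-1)\log_2(2N)+2(d-1)<10\,d\log_2(2N).$$

This proves the upper bound. ∎
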